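# Side-Effect-Free Aggregators in Markov Logic Need Not Be First-Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable is added to a Markov logic network (MLN) as a *dependent* variable if the distribution of the old variables stays the same. Buchman and Poole (2015) showed that, with a single one-argument parent and no auxiliary variables, only "saturated" aggregators can be added in this way. In logical terms, the new variable sees nothing of its parents beyond the truth values of finitely many first-order sentences. We ask whether this is a general law.

We classify the aggregators that can be added over parents of any arity. The law holds for deterministic aggregators, for one-argument parents, and for formulae with two logical variables, but it fails in general. Four formulae with three logical variables, over one two-argument parent, add an aggregator that no constant-depth circuits of polynomial size can compute. The proof uses a new switching lemma. We also show that saturation survives on almost all worlds, even when weights vary with the population size. This answers the question about adaptive MLNs that Buchman and Poole left open.

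## 1 Introduction

In a directed model, a new leaf has no effect on the other variables until it is observed. In an undirected relational model such as an MLN (Richardson and Domingos 2006), the formulae that attach a new variable usually distort the distribution of its parents. A modeler who wants a summary variable must therefore know which dependencies can be expressed without this side effect.

Buchman and Poole (2015) studied a Boolean variable $B$ with a single parent $A(x)$. They proved that, without auxiliary variables, $B$ can count the true and the false instances of $A$ only up to a fixed threshold. They called such aggregators *saturated*.

Counting up to a threshold is exactly what first-order sentences can do with a one-argument predicate. Their theorem thus suggests a general principle. An MLN can both test sentences and count groundings, but once side effects are forbidden, the counting appears to be useless. This leads to our question:

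*Can a dependent variable learn anything about its parents that first-order sentences cannot express?*

It can. Our example is an election decided by one vote. A first-order sentence checks a certificate that the margin is one. The normalizer is then the same whichever side wins, so the MLN can report the winner, with arbitrarily small noise and no side effect. The hard part is proving that the certificate does not reveal the winner to any first-order sentence, or even to any polynomial-size circuit of constant depth.

We also determine exactly which aggregators can be added. It follows that the example is minimal in three respects: it needs noise, a parent with two arguments, and three logical variables.

## 2 Background

### 2.1 Dependent Variables

The **parents** are a finite set of Boolean parametrized random variables (PRVs), each with at least one argument, over a population of size $n$. A **world** $\omega$ assigns values to all their ground atoms. Formulae are first-order, with equality and without constants or function symbols. We write $\#\varphi(\omega)$ for the number of assignments to the free variables of $\varphi$ that satisfy it in $\omega$. For a sentence this is 0 or 1.

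Take an MLN that gives every world positive probability. Add an unparametrized Boolean variable $B$ and weighted formulae $\mathbb F=\{\langle w_i,\varphi_i\rangle: i\le M\}$, with $w_i\in\mathbb R\cup\{-\infty\}$. Let $\varphi^b$ be $\varphi$ with $B$ set to $b$. The new factors multiply to
$$U_b(\omega)=\prod_i e^{w_i\,\#\varphi_i^b(\omega)},$$
where $-\infty\cdot0=0$. The old distribution is preserved, so that $B$ is **added as a dependent variable**, exactly when there is a function $g$ with
$$U_0(\omega)+U_1(\omega)=g(n)>0\qquad\text{for all }\omega. \tag{1}$$
In that case $\mathrm P(B=1\mid\omega)=U_1(\omega)/g(n)$. The condition $U_b(\omega)=0$ is expressed by a sentence, which says that some $\varphi_i^b$ of weight $-\infty$ has a satisfying assignment.

### 2.2 Aggregators and Counting Terms

An **aggregator** is an isomorphism-invariant function $\alpha$ from worlds to $[0,1]$. A **property** is an isomorphism-invariant set $P$ of worlds, with indicator $\mathbb I_P$.

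**Definition 1.** *An aggregator is **addable** if it equals $U_1/g$ for some $\mathbb F$ satisfying (1). It is **adaptively addable** if this holds with fixed formulae whose weights may be arbitrary functions of $n$.*

**Definition 2.** *An aggregator is **first-order** if its value is determined by $n$ and the truth values of a fixed finite set of sentences.*

For a single parent $A(x)$, with $n_0$ false and $n_1$ true instances, this means that $\alpha$ is a function of $n$, $\min(n_0,S)$ and $\min(n_1,S)$ for some $S$. So in that case first-order means saturated.

**Definition 3.** *A **counting term** is a finite real linear combination of functions $\#\varphi$.*

Counting terms include the constants, $n$, and the indicators of sentences. They are closed under products, because $\#\varphi\cdot\#\psi=\#(\varphi\wedge\psi)$ once the free variables are renamed apart.

Every world is described up to isomorphism by a sentence, so small worlds can be ignored. An invariant function that agrees with a counting term on all large worlds is a counting term, and likewise for first-order aggregators. The same holds for addable aggregators. Conjoin every formula with the sentence "$n\ge n^*$". Then, for the description $\chi$ of each smaller world $\omega$ up to isomorphism, add
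$$\langle\log\alpha(\omega),\ \chi\wedge B\rangle,\qquad\langle\log(1-\alpha(\omega)),\ \chi\wedge\neg B\rangle. \tag{2}$$

### 2.3 Known Results Used in the Proofs

**Fact 1** (Evertse, Schlickewei, and Schmidt 2002). *Let $G$ be a multiplicative group generated by at most $M$ positive reals, and let $a_1,\dots,a_d$ be nonzero reals. The equation $\sum_i a_ix_i=1$ has at most $\exp\big((6d)^{3d}(dM+1)\big)$ solutions in $G^d$ that are nondegenerate, meaning that no nonempty subsum vanishes.*

A world is **$S$-rich** if it satisfies the following extension axioms. Take any tuple of fewer than $S$ distinct individuals, possibly empty. Prescribe values for all atoms that involve a further individual and otherwise only members of the tuple. Then some individual outside the tuple realizes these values. An $S$-rich world has $n\ge S$. For a single parent $A(x)$, richness says that $n_0,n_1\ge S$.

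**Fact 2** (Glebskii et al. 1969; Fagin 1976). *For every $S$, the fraction of worlds that are $S$-rich tends to 1 as $n\to\infty$. For every formula there is an $S$ such that, on all $S$-rich worlds, it is equivalent to one quantifier-free formula (true or false, in the case of a sentence).*

**Fact 3** (Nisan and Szegedy 1994). *A nonzero function on a Boolean cube given by a polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube. If its values lie in $\{0,1\}$, it depends on at most $d2^d$ coordinates.*

### 2.4 Literature on Aggregators and Counting

Table 1 places our results next to the closest earlier one.

**Table 1: Is every addable aggregator first-order?**

| Parents | Restriction | Answer | Source |
|---|---|---|---|
| a single $A(x)$ | none | yes | Buchman and Poole (2015) |
| a single $A(x)$ | none, weights may depend on $n$ | yes | Corollary 1 |
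| any | deterministic aggregator | yes | Corollary 2 |
| any with one argument | none | yes | Theorem 3 |
| any | two logical variables | yes | Theorem 3 |
| a single $E(x,y)$ | three logical variables, finite weights | **no** | Theorem 4 |

Poole et al. (2012) proved an earlier negative result for formulae with one logical variable. Natarajan et al. (2010) represented aggregators using auxiliary variables, which we do not allow. Kuželka (2020) studied which distributions of counts MLNs express. Koponen (2025) showed that quantifier-free MLNs and lifted Bayesian networks are incomparable. We know of no earlier classification of the solutions of (1) for relational parents.

Over words, integer counting terms are the star-free $\mathbb Z$-polyregular functions of Colcombet, Douéneau-Tabot, and Lopez (2023). The classes in Corollary 2(b,c) are first-order analogues of SPP and LWPP (Fenner, Fortnow, and Kurtz 1994). The boundary between two and three variables also occurs in lifted inference (Van den Broeck, Meert, and Darwiche 2014; Beame et al. 2015).

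We write $\mathrm{AC}^0$ for nonuniform circuits of polynomial size, constant depth and unbounded fan-in. Majority is not in $\mathrm{AC}^0$ (Ajtai 1983; Furst, Saxe, and Sipser 1984), but that result does not cover circuits that also receive our certificate. We need random restrictions that keep the certificate valid. Restrictions that respect bijections were developed for the pigeonhole principle (Ajtai 1994; Pitassi, Beame, and Impagliazzo 1993; Krajíček, Pudlák, and Woods 1995) and for connectivity (Beame, Impagliazzo, and Pitassi 1998). We follow that strategy. We also borrow Razborov's (1995) idea of moving to an input whose satisfied terms expose the unrestricted variables.

## 3 Saturation in Adaptive MLNs

We begin with the part of saturation that holds for all parents.

**Theorem 1.** *If $\alpha$ is adaptively addable, there are constants $L$ and $S$ such that, for each $n$, the aggregator $\alpha$ takes at most $L$ values on the worlds of size $n$ and is constant on the $S$-rich ones.*

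**Example 1.** Let the parent be a directed graph $E(x,y)$. The proportion of arcs present has too many values to be adaptively addable. So does logistic regression with nonzero slope on the number of triangles. The parity and the majority of the arcs each take two values on about half of the worlds apiece, so they are not constant on rich worlds.

*Proof of Theorem 1.* Fix $n$, and let $G$ be generated by the numbers $e^{w_i(n)}$ with $w_i(n)$ finite. If $U_0$ and $U_1$ are both positive, they form a nondegenerate solution in $G^2$ of $x_0/g(n)+x_1/g(n)=1$. Otherwise $(U_0,U_1)$ is $(g(n),0)$ or $(0,g(n))$. By Fact 1, the pair takes at most $L$ values, where $L$ depends only on $M$.

Choose $S$ so that Fact 2 applies to every $\varphi_i^b$ and to its existential closure. Fix $b$. On the $S$-rich worlds of size $n$, the function $U_b$ is either always zero or always positive. In the second case, replace each formula by its quantifier-free equivalent. This gives a polynomial $p$ in the ground atoms that equals $\log U_b$ on the $S$-rich worlds. It is invariant under permutations of the population, and its degree is at most a constant $d$ independent of $n$.

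Form the product of $p-c$ over the at most $L$ values $c$ that $p$ takes on $S$-rich worlds. This product has degree at most $dL$. For large $n$ it vanishes on more than a $1-2^{-dL}$ fraction of the worlds, so by Fact 3 it vanishes everywhere. Thus $p$ takes at most $L$ values on *all* worlds of size $n$.

By interpolation, the indicator of each level set of $p$ has degree at most $dL$. It therefore depends on at most $dL2^{dL}$ atoms. The set of these atoms is permutation-invariant, and every atom has an orbit of size at least $n$. So for large $n$ the set is empty, and $p$ is constant.

The thresholds on $n$ do not depend on the weights. Increasing $S$ beyond them completes the proof. □

**Corollary 1.** *For a single parent $A(x)$, the adaptively addable aggregators are exactly the saturated ones.*

*Proof.* Necessity is Theorem 1. For sufficiency, use the formulae (2) with weights depending on $n$, and with one sentence $\chi$ for each value of $(\min(n_0,S),\min(n_1,S))$. □

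Buchman and Poole (2015, §2.4) left this question open for the adaptive MLNs of Jain, Barthels, and Beetz (2010). The necessity direction applies to every scheme for adapting weights to the population size.

## 4 Aggregators in MLNs with Fixed Weights

From now on the weights do not depend on $n$. Write $\operatorname{sigmoid}(t)=1/(1+e^{-t})$.

**Theorem 2.** *An aggregator $\alpha$ is addable if and only if, on all sufficiently large worlds, it has one of two forms.*

**(I)** *$\alpha$ is a counting term with finitely many values, and each of the conditions $\alpha=0$ and $\alpha=1$ is expressed by a sentence.*

**(II)** *$\alpha=\operatorname{sigmoid}(t)$, where $t$ is a counting term and $|t(\omega)|=r(n)$ for a nonconstant polynomial $r$.*

**Example 2.** The aggregator $\alpha=1/(n+1)$ is saturated but has neither form. With fixed weights, saturation is therefore not sufficient.

*Proof of Theorem 2.* **Necessity.** Let $G$ be generated by the $e^{w_i}$ with $w_i$ finite, and put
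$$t=\sum_{w_i\text{ finite}}w_i\,(\#\varphi_i^1-\#\varphi_i^0). \tag{3}$$
Then $\alpha=\operatorname{sigmoid}(t)$ wherever $U_0U_1>0$. The conditions $\alpha=0$ and $\alpha=1$ are $U_1=0$ and $U_0=0$, so they are expressed by sentences.

Let $O_b(n)$ be the value of $U_b$ on the world in which every atom is false. For large $n$, the truth of a formula in this world depends only on the equalities among its arguments, so its count is a polynomial in $n$. Hence, for large $n$, each $O_b$ is either identically zero or the exponential of a polynomial. In the second case $O_b(n)\in G$. By (1),
$$U_0(\omega)+U_1(\omega)=O_0(n)+O_1(n).$$

*Case 1: one $O_b$ vanishes, or $O_1/O_0$ is constant.* Then $g=cO$, where $O$ is a nonvanishing $O_b$ and $c$ is a constant. Whenever $U_0U_1>0$, the pair $(U_0/O,U_1/O)\in G^2$ solves $x_0/c+x_1/c=1$. This equation does not depend on $n$. By Fact 1, $\alpha$ takes finitely many values over all large worlds together.

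By interpolation there is a polynomial $Q$ with $\alpha=Q(t)$ wherever $0<\alpha<1$. Thus $\alpha=\mathbb I_{\alpha=1}+\mathbb I_{0<\alpha<1}\,Q(t)$ is a counting term, and (I) holds.

*Case 2: $O_1/O_0=e^{r(n)}$ for a nonconstant polynomial $r$.* Consider
$$\frac{U_0}{O_0}+\frac{U_1}{O_0}-e^{r(n)}=1,$$
omitting a term if it is zero. By Fact 1, the resulting equations have finitely many nondegenerate solutions over $G$. Since $r$ takes each value only finitely often, every large world gives a degenerate solution.

A vanishing subsum must contain the negative term and a positive term, and it cannot be the whole sum. So both positive terms are present, and one of them equals $e^{r(n)}$. Consequently $\{U_0,U_1\}=\{O_0,O_1\}$ and $t=\pm r(n)$. Choosing the sign of $r$ to be eventually positive gives (II).

**Sufficiency.** Given a counting term $\sum_i c_i\#\psi_i$, the formulae $\langle c_i,\psi_i\wedge B\rangle$ multiply $U_1$ by its exponential and leave $U_0$ unchanged. Using $\neg B$ does the same for $U_0$.

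For (II), take $U_1=e^{t/2}$ and $U_0=e^{-t/2}$. Their sum is $2\cosh(r(n)/2)$.

For (I), choose polynomials with $Q_1(c)=\log c$ at the nonzero values $c$ of $\alpha$, and $Q_0(c)=\log(1-c)$ at its values other than 1. Take $U_b=e^{Q_b(\alpha)}$. Then add hard constraints that forbid $B$ when $\alpha=0$ and forbid $\neg B$ when $\alpha=1$. This gives $U_1=\alpha$ and $U_0=1-\alpha$. □

**Corollary 2.** *Let $P$ be a property and let $0<\varepsilon<1/2$.*

**(a)** *$\mathbb I_P$ is addable if and only if $P$ is defined by a sentence.*

**(b)** *The noisy indicator $\varepsilon+(1-2\varepsilon)\mathbb I_P$ is addable if and only if $\mathbb I_P$ is a counting term.*

**(c)** *$P=\{\alpha>1/2\}$ for some addable $\alpha$ if and only if $r(n)\mathbb I_P$ is a counting term for some nonzero polynomial $r$.*

*Proof.* Form (II) has infinitely many values, so (a) and (b) follow from form (I).

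For (c), form (I) makes $\mathbb I_P$ a polynomial in $\alpha$, and form (II) gives $2r(n)\mathbb I_P=t+r(n)$ on large worlds. Conversely, if $r$ is constant, use (b). Otherwise use form (II) with $t=r(n)^2(2\mathbb I_P-1)$. □

## 5 MLNs Whose Aggregators Are First-Order

**Theorem 3.** *Suppose that $\mathbb F$ adds $B$ as a dependent variable. Its aggregator is first-order if either* **(a)** *every parent has one argument, or* **(b)** *the formulae use only the logical variables $x$ and $y$, which may be requantified.*

*Proof.* Let $t$ be as in (3). The proof of Theorem 2 provides finitely many distinct polynomials $r_j$ such that, on large worlds with $U_0U_1>0$,
$$\prod_j\big(t(\omega)-r_j(n)\big)=0. \tag{4}$$
For large $n$ exactly one factor vanishes. Call its $j$ the **index** of $\omega$. The index and $n$ determine $\alpha$.

We partition the worlds into finitely many classes, each defined by a sentence, so that the class determines whether $U_0$ and $U_1$ vanish. It then suffices to show that, in a class where neither vanishes, all large worlds have the same index.

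**(a)** Color each individual by its values of the parents. Let $S$ exceed the number of free variables plus the quantifier depth of every formula. Classify worlds by the sizes of their color classes, truncated at $S$.

Within a class, the truth of $\varphi_i^b$ at a tuple depends only on the colors and equalities in the tuple. So the vanishing of $U_b$ is fixed, and $t$ and $n$ are polynomials in those sizes that are at least $S$. If there are no such sizes, the class has no large worlds. Otherwise (4) holds for all large values of these sizes, so one of its factors is the zero polynomial.

**(b)** Write $\forall$ as $\neg\exists\neg$. Let $\Sigma$ contain the atoms in one variable, and all subformulae of the $\varphi_i^b$ with at most one free variable, up to exchanging $x$ and $y$. The **type** of an individual is the set of members of $\Sigma$ that it satisfies. The type of an ordered pair of distinct individuals consists of their two types and the values of the atoms that involve exactly these two individuals.

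Every subformula is a Boolean combination of atoms, equalities and members of $\Sigma$. Its truth at an individual or a pair is therefore determined by the corresponding type.

Classify worlds by their **profile**, the set of individual and pair types that occur. The profile determines whether $U_b$ vanishes. Following Grädel, Kolaitis, and Vardi (1997), call an individual a **king** if no other individual has its type. The profile determines the types of the kings and of the pairs of kings.

Let $\omega$ and $\omega'$ be large worlds with the same profile, with $U_0U_1>0$. Both contain non-kings. Identify their kings. For nonnegative integers $k,k'$, not both zero, build a world $\omega(k,k')$ from the kings, $k$ copies of the non-kings of $\omega$, and then $k'$ copies of the non-kings of $\omega'$:

- Each copy keeps its own atoms and those connecting it to the kings.
- For each ordered pair $(\tau,\tau')$ of non-king types, fix a pair type in the profile that extends it. One exists even if $\tau=\tau'$. Use it to connect every individual of type $\tau$ to every individual of type $\tau'$ in a later copy.
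- Atoms with three or more distinct individuals are irrelevant, and are set to false.

We claim that every individual keeps the type it inherited. Use induction on the members of $\Sigma$. The only nontrivial case is $\exists y\,\psi$. If this formula is in the inherited type of $v$, then a witness exists among the kings and the copy containing $v$ (any copy, if $v$ is a king). Conversely, suppose that $\psi(v,v')$ holds in the new world. The inherited type of $(v,v')$, or of $v$ if $v=v'$, occurs in $\omega$, and by induction $\psi$ holds there too. Hence $\exists y\,\psi$ is in the inherited type of $v$.

It follows that $\omega(k,k')$ has the same profile. The number of individuals or pairs of each type is a linear combination of $1,k,k',\binom k2,kk',\binom{k'}2$. So $t$ and $n$ are polynomials in $(k,k')$. Equation (4) holds for all large $k,k'$, and hence one factor vanishes identically. Evaluating that factor at $(1,0)$ and $(0,1)$ shows that $\omega$ and $\omega'$ have the same index. □

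## 6 An Aggregator beyond First-Order Logic

**Theorem 4.** *Let the only parent be $E(x,y)$, and let $0<\varepsilon<1/2$. There are four formulae, with finite weights and three logical variables, that add $B$ as a dependent variable with an aggregator $\alpha\in\{\varepsilon,1-\varepsilon\}$ such that the property $\alpha=1-\varepsilon$ is not in $\mathrm{AC}^0$. In particular, $\alpha$ is not first-order.*

The last assertion follows from the one before it. Grounding a sentence gives an $\mathrm{AC}^0$ circuit, and nonuniform circuits can combine finitely many sentences differently for each $n$. For the same reason, giving the sentences a built-in order or arithmetic would not help.

By Corollary 2(a), the theorem is false for $\varepsilon=0$. Any parent $R$ with more arguments can simulate $E(x,y)$ by $R(x,y,\dots,y)$. Together with Theorem 3(a), this shows that *all addable aggregators are first-order if and only if every parent has one argument.*

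The rest of this section proves Theorem 4.

### 6.1 The Four Formulae

Read $E$ as a directed graph. Define
$$\mu_1(x):=E(x,x)\wedge\neg\exists y\,(y\ne x\wedge E(y,y)\wedge E(y,x)),$$
$$\mu_{i+1}(x):=E(x,x)\wedge\exists y\,(y\ne x\wedge\mu_i(y)\wedge E(y,x)).$$
Let $X,Y,I,J,Z$ be the sets of loopless individuals that receive an arc from an individual satisfying $\mu_1,\dots,\mu_5$ respectively. Each is definable with two variables. Think of $X$ and $Y$ as the two sides in an election. Let the sentence $\theta$ say:

1. The five sets are pairwise disjoint.
2. The arcs from $X\cup Y$ to $I\cup J$ form a bijection.
3. The arcs from $J$ to $I$ form an injection of $J$ that misses exactly one member of $I$.
4. Each member of $Z$ has exactly one out-neighbor in each of $X,Y,I,J$, and the resulting maps $Z\to X\times Y$ and $Z\to I\times J$ are bijections.

Three variables suffice. For example, $Z\to X\times Y$ is injective when no two members of $Z$ share both an out-neighbor in $X$ and an out-neighbor in $Y$. The same third variable serves for both neighbors.

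Under $\theta$, the numbers $|X|,|Y|$ have the same sum and product as $|I|,|J|$. Hence
$$(|X|-|Y|)^2=(|I|-|J|)^2=1.$$
Put $w=\frac12\log\frac{1-\varepsilon}{\varepsilon}$, and let $\mathbb F$ consist of
$$\big\langle w,\ \theta\wedge((X(x)\wedge B)\vee(Y(x)\wedge\neg B))\big\rangle,\qquad\langle w,\ \neg\theta\wedge\neg B\rangle,$$
$$\big\langle -w,\ \theta\wedge((Y(x)\wedge B)\vee(X(x)\wedge\neg B))\big\rangle,\qquad\langle -w,\ \neg\theta\wedge B\rangle.$$
Let $\Delta=|X|-|Y|$ if $\theta$ holds, and $\Delta=-1$ otherwise. Then $U_1=e^{w\Delta}$ and $U_0=e^{-w\Delta}$, so $U_0+U_1=2\cosh w$ in every world. Thus $B$ is dependent. Its aggregator is $1-\varepsilon$ if $\theta$ holds and $|X|>|Y|$, and is $\varepsilon$ otherwise.

### 6.2 Boards and Random Embeddings

A **board** of order $m$ colors $2m+1$ vertices with 0 and 1, so that the color classes have sizes $m$ and $m+1$ in either order. Its **edges** are the pairs of differently colored vertices. The board also labels its edges bijectively with $1,\dots,m(m+1)$. Let $\Omega_m$ be the set of boards, and let $\operatorname{maj}(u)$ be the color of the larger class of $u$.

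Two boards **agree on** a vertex set $K$ if they have the same colors on $K$ and the same labels on the edges inside $K$. For $\Phi\subseteq\Omega_m$, a set $K$ is a **witness** for $u\in\Phi$ if every board agreeing with $u$ on $K$ is in $\Phi$. We call $\Phi$ **$k$-local** if each of its members has a witness of size at most $k$. A union of $k$-local sets is $k$-local.

For $1\le\ell<m$, define a random **embedding** $\rho:\Omega_\ell\to\Omega_m$ as follows. Add vertices $a_i$ of color 0 and $b_i$ of color 1, for $1\le i\le m-\ell$. Old edges keep their labels. Each old vertex $v$ forms an edge with exactly one of $a_i,b_i$, and this edge receives a new label reserved for $(v,i)$. The edge $a_ib_j$ receives a new label reserved for $(i,j)$. The number of labels used is
$$\ell(\ell+1)+(2\ell+1)(m-\ell)+(m-\ell)^2=m(m+1).$$
Finally, apply a uniformly random permutation of the vertices and an independent uniformly random permutation of the labels. The same two permutations are used for every input board.

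Let $F$ be the image of the old vertices, and identify the old vertices with $F$. Embeddings preserve $\operatorname{maj}$ and have two further properties.

**(E1)** If $u,u'$ agree on $K\cap F$, then $\rho(u),\rho(u')$ agree on $K$. In particular, preimages of $k$-local sets are $k$-local.

**(E2)** For fixed $u$, the board $\rho(u)$ is uniform among the boards with majority $\operatorname{maj}(u)$. For every vertex set $H$,
$$\Pr[H\subseteq F\mid\rho(u)]\le\Big(\frac{\ell+1}{m+1}\Big)^{|H|}.$$

Property (E1) follows from the construction. For (E2), consider the pairs consisting of a board with the given majority and a set containing $\ell+1$ vertices of its larger class and $\ell$ of its smaller class. The vertex and label permutations act transitively on these pairs. So $(\rho(u),F)$ is uniform among them, and the bound follows.

### 6.3 A Switching Lemma

The next lemma says that, after a random embedding, the complement of a local set almost always has small witnesses too.

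**Lemma 1.** *For all positive integers $k,c$ there are $k'$ and $0<\delta<1$ such that the following holds for large $m$ and $\ell=\lfloor m^\delta\rfloor$. Let $\Phi\subseteq\Omega_m$ be $k$-local and let $u\in\Omega_\ell$. With probability at least $1-m^{-c}$ over $\rho$, either $\rho(u)\in\Phi$, or there is a witness of size at most $k'$ for $u\in\Omega_\ell\setminus\rho^{-1}(\Phi)$.*

*Proof.* Put
$$s=2c+1,\quad T=(k+1)s,\quad k'=k^2T,\quad h=s(k^2+k),\quad\delta=\frac1{8k^2+2}.$$
A **move** on $\Omega_\ell$ transposes two vertices or two labels. Counting the identity, there are at most $(\ell+1)^4$ moves. For a board in $\Phi$, a **transversal** is a vertex set that meets all its witnesses of size at most $k$.

**Claim.** *If the conclusion fails for $\rho$, then some board $u'$ within $k^2s$ moves of $u$ has $\rho(u')\in\Phi$, and $\rho(u')$ has an inclusion-minimal transversal $H\subseteq F$ with $s\le|H|\le h$.*

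The claim implies the lemma. A board has at most $k^h$ minimal transversals of size at most $h$, because each is obtained by repeatedly choosing a vertex from the first witness not yet met. For fixed $u'$, these transversals are determined by $\rho(u')$. By (E2) and a union bound over $u'$, the failure probability is at most
$$(\ell+1)^{4k^2s}\,k^h\Big(\frac{\ell+1}{m+1}\Big)^s=O(m^{-s/2}).$$
This is at most $m^{-c}$ for large $m$. To prove the claim, fix a failing $\rho$.

**Collecting witnesses.** For a label $\lambda$ of $\Omega_\ell$, let $e_\lambda$ be the edge that carries it in $u$. Set $D_0=\emptyset$. For $j=1,\dots,T$, we construct a set $D_j\subseteq F$ of size at most $k^2j$.

The set $D_{j-1}$ is too small to be a witness for $u\notin\rho^{-1}(\Phi)$. So some board $u_j$ agrees with $u$ on $D_{j-1}$ and has $\rho(u_j)\in\Phi$. Choose a witness $\widehat K_j$ of size at most $k$ for $\rho(u_j)\in\Phi$, and put $K_j=\widehat K_j\cap F$.

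Form $D_j$ by adding to $D_{j-1}$ the set $K_j$ and both ends of $e_\lambda$, for every label $\lambda$ that $u_j$ uses inside $K_j$. Put $N_j=D_j\setminus D_{j-1}$. The sets $N_j$ are disjoint, and $|N_j|\le k+2\binom k2=k^2$.

Each $K_j$ meets at most $k$ of the sets $N_i$ with $i<j$, and none with $i>j$. Greedily coloring the indices with $k+1$ colors therefore gives a set $\mathcal J$ of $s$ indices with
$$K_j\cap N_i=\emptyset\qquad\text{for distinct }i,j\in\mathcal J. \tag{5}$$

**Checking compatibility.** Agreement with $u_j$ on $K_j$ is a list of **requirements**. Each prescribes either the color of a vertex or a label $\lambda$ for a pair $e$. Call a requirement *old* if $u$ satisfies it, and *new* otherwise. Then:

(∗) A new color requirement of $j$ concerns a vertex of $N_j$. For a new label requirement $(e,\lambda)$ of $j$, both $e$ and $e_\lambda$ meet $N_j$.

Indeed, all these vertices lie in $D_j$, and $u_j$ agrees with $u$ on $D_{j-1}$. If the vertex, or $e$, or $e_\lambda$ lay within $D_{j-1}$, the requirement would be old.

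Suppose that requirements of two indices $i<j$ in $\mathcal J$ concern the same vertex, the same pair, or the same label $\lambda$. That vertex, that pair, or $e_\lambda$, respectively, lies within $D_i\subseteq D_{j-1}$. By (∗), the requirement of $j$ is old. The vertex, pair, or $e_\lambda$ therefore lies within $K_j$, and so misses $N_i$ by (5). By (∗) again, the requirement of $i$ is old. Since $u$ satisfies both requirements, they are identical.

Thus the requirements of $\mathcal J$ together prescribe at most one color per vertex, one label per pair, and one pair per label.

**Satisfying the requirements.** For each vertex $v$ with a new color requirement, choose a separate partner outside $D_T$ that has the required color, and transpose the two. There are enough partners once $\ell\ge k'+sk$. All color requirements now hold.

Let $W$ consist of the partners and the sets $N_j$ for $j\in\mathcal J$. Then $|W|\le h$, and the current board agrees with $u$ on $F\setminus W$.

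Next take the label requirements $(e,\lambda)$ in turn. The pair $e$ is now an edge. If $\lambda$ is currently on another edge $e'$, exchange the labels of $e$ and $e'$. By compatibility, this disturbs no requirement already handled.

The exchange also preserves agreement with $u$ on $F\setminus W$, because both edges meet $W$:

- If $e$ missed $W$, the requirement would be old by (∗), and $e$ would still carry $\lambda$.
- If $e'$ missed $W$, then $e'=e_\lambda$. The requirement would be old by (∗), giving $e=e_\lambda=e'$.

After at most $s\big(k+\binom k2\big)\le k^2s$ moves we reach a board $u'$. It agrees with $u$ on $F\setminus W$, and with $u_j$ on $K_j$ for every $j\in\mathcal J$.

**Finding the transversal.** By (E1), $\rho(u')\in\Phi$, and each $\widehat K_j$ with $j\in\mathcal J$ is a witness for it. Also by (E1), $\rho(u')$ agrees outside $W$ with $\rho(u)$, which is not in $\Phi$. So every witness for $\rho(u')$ meets $W$, and $W$ contains a minimal transversal $H$.

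By (5), $\widehat K_j\cap W\subseteq N_j$ for $j\in\mathcal J$. Hence $H$ meets $s$ disjoint sets, and $s\le|H|\le h$. This proves the claim. □

### 6.4 The Lower Bound

**Lemma 2.** *For all constants $d,a$ there is $\beta>0$ such that the following holds for large $m$. A circuit of depth $d$ and size at most $m^a$, whose inputs are indicators of 2-local subsets of $\Omega_m$, agrees with $\operatorname{maj}$ on at most a $\frac12+m^{-\beta}$ fraction of $\Omega_m$.*

*Proof.* After increasing $d$ and $a$, we may assume that the circuit has $d$ layers of OR and NOR gates, each reading only the previous layer.

Set $m_0=m$ and $k_0=2$. Suppose that $m_{i-1}$ is at least a fixed positive power of $m$. Choose a constant $c$ with $m_{i-1}^{-c}\le m^{-a-1}$, and apply Lemma 1 to $k_{i-1}$ and $c$. Put $m_i=\lfloor m_{i-1}^\delta\rfloor$ and $k_i=\max(k',k_{i-1})$. This defines $m_i$ and $k_i$ for $i\le d$. Finally put $m_{d+1}=1$.

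Choose independent embeddings $\rho_i:\Omega_{m_i}\to\Omega_{m_{i-1}}$ for $1\le i\le d+1$, and an independent uniform board $u^{d+1}\in\Omega_1$. Put $u^{i-1}=\rho_i(u^i)$. By (E2), $u^0$ is uniform in $\Omega_m$. It has the same majority as $u^{d+1}$.

To each gate $\gamma$ in layer $i$ we assign a $k_i$-local set $\Phi_\gamma\subseteq\Omega_{m_i}$ that depends only on $\rho_1,\dots,\rho_i$. The inputs form layer 0 and have their given sets. For any other gate, let $\Phi$ be the union of the sets assigned to its inputs.

- For an OR gate, put $\Phi_\gamma=\rho_i^{-1}(\Phi)$.
- For a NOR gate, let $\Phi_\gamma$ consist of the boards that have a witness of size at most $k_i$ for lying outside $\rho_i^{-1}(\Phi)$.

Both choices are $k_i$-local. The embedding $\rho_i$ is independent of the pair $(\Phi,u^i)$. By Lemma 1, at a NOR gate the equivalence "$u^i\in\Phi_\gamma$ if and only if $u^{i-1}\notin\Phi$" fails with probability at most $m^{-a-1}$. Let $\Psi$ be the set assigned to the output gate. A union bound shows that, with probability at least $1-1/m$, the circuit accepts $u^0$ exactly when $u^d\in\Psi$.

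Now condition on $\rho_1,\dots,\rho_d$, and fix a witness of size at most $k_d$ for each member of $\Psi$. Suppose that $\rho_{d+1}^{-1}(\Psi)$ is neither empty nor all of $\Omega_1$. By (E1), one of the 12 boards of $\Omega_1$ is then mapped to a member of $\Psi$ whose chosen witness meets the set $F$ of $\rho_{d+1}$. By (E2), this has probability at most $24k_d/(m_d+1)$.

In all other cases, whether $u^d\in\Psi$ does not depend on $u^{d+1}$, whose majority is a fair coin independent of the embeddings. So the circuit is correct with probability at most
$$\frac12+\frac1m+\frac{24k_d}{m_d+1}.$$
Since $m_d$ is at least a fixed positive power of $m$, the lemma follows. □

*Proof of Theorem 4.* We encode each board $u\in\Omega_m$ as a world. Its individuals are five markers, the $2m+1$ vertices, sets $I$ and $J$ of sizes $m+1$ and $m$, and the set $Z$ of labels. Thus $n=\Theta(m^2)$.

The markers have loops and form a directed path, so the $i$-th marker is the only individual satisfying $\mu_i$. The last three markers point to the members of $I$, $J$ and $Z$ respectively. Further fixed arcs give a bijection from the vertices to $I\cup J$, an injection from $J$ to $I$, and a bijection from $Z$ to $I\times J$.

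The remaining arcs depend on $u$. The first marker points to the vertices of color 1, and the second to those of color 0. Each label points to the two ends of its edge.

This world satisfies $\theta$, and it has $\alpha=1-\varepsilon$ exactly when $\operatorname{maj}(u)=1$. For each ground atom, the set of boards that make it true is 2-local. Hence $\mathrm{AC}^0$ circuits for the property $\alpha=1-\varepsilon$ would contradict Lemma 2. □

The lower bound also has a consequence that does not mention MLNs.

**Corollary 3.** *There is a family of Boolean functions outside $\mathrm{AC}^0$, each of which equals, on all inputs, an integer linear combination of polynomially many polynomial-size CNF formulae, with polynomially bounded coefficients.*

*Proof.* Use a bit $c_v$ for the color of each of $2m+1$ vertices, and a bit for each combination of a vertex pair and one of $m(m+1)$ labels. A polynomial-size CNF $\Theta$ says that the labels are in bijection with the differently colored pairs. This forces the color classes to have sizes $m$ and $m+1$. The function $\sum_v(\Theta\wedge c_v)-m\Theta$ therefore equals $\operatorname{maj}$ on boards and 0 elsewhere. Each input bit defines a 2-local set of boards, so Lemma 2 applies. □

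## 7 Conclusions

For one parent with one argument, saturation can be read in two equivalent ways: the aggregator is constant on rich worlds, or it is first-order. For relational parents these readings separate. The first holds in general, even with adaptive weights. The second holds with one-argument parents, with two logical variables, or without noise, and it fails once all three restrictions are lifted. Theorem 2 gives the exact class in terms of counting terms.

For a modeler, Theorem 1 means that the usual statistics of a relation still need auxiliary variables or a different formalism. Theorem 4 shows that a dependent variable can nevertheless use counts in an essential way, when the world certifies that they have only a few possible values.

We have treated an unparametrized child and exact preservation of the original distribution. Parametrized children $B(x)$ remain open, since their individual normalizers could vary while their product stays fixed. We also do not know whether Corollary 2(c) admits more properties than Corollary 2(b).
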